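\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Uncomputably long transients in the continuum limit of a small-world network of excitable neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time at which activity fails in a ring of $N$ excitable integrate-and-fire neurons with $m$ random directed shortcuts. We let $N\to\infty$ through even values, keeping fixed $m$ and the travel time $\Lambda$ around the ring. The parameters are rational, and a local synaptic input is less than a quarter of the threshold. With equal synapses the finite failure times of this limit are bounded, although for $m\ge2$ and large $\Lambda$ a positive fraction of the networks fails only after a time of order $N$. The picture changes if the ensemble is conditioned on having a neuron with two incoming shortcuts, or if shortcuts are stronger than local synapses by a factor in $(1,2]$. For all large $m$ and $\Lambda$, the probability of failure by time $t$ then converges more slowly than any computable function, and its limit is an uncomputable number, equivalent to the halting problem. In particular, the tail is not a stretched exponential. With equal synapses and no conditioning, the same conclusions hold for the time at which activity returns to the stimulated neuron.
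\end{abstract}
\maketitle

A few long-range links can transform the collective behavior of an extended system \cite{WS}. In an excitable medium they allow a wave to reenter a region that it has already crossed, so that a brief stimulus leads to lasting activity. This mechanism appears in models of epileptic seizures \cite{Netoff} and has been realized in chemical experiments \cite{Steele}. Distances in such small-world networks are well understood \cite{NMW,BR}. Much less is known about how long the activity lasts.

Roxin, Riecke, and Solla \cite{RRS} addressed this question with a ring of integrate-and-fire neurons and unidirectional shortcuts. Besides rapid failure and periodic activity they observed very long transients, which they attributed to neurons with several incoming shortcuts. They fitted the fraction of networks that have failed by time $t$ with the stretched exponential $F(t)=f_\infty-Ce^{-\alpha t^\beta}$, and could not determine $f_\infty$ accurately even from very long runs. Later work explained this form heuristically as a mixture of exponentials \cite{RRMS}. Three questions remain: what is the true tail of $F$, what is $f_\infty$, and are multiple inputs needed?

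We answer these questions in the continuum limit, in which the number of shortcuts and the travel time around the ring are held fixed. These are the two network parameters that enter the mean-field theory of \cite{NMW,RRS}. If synapses are equal and no neuron receives two shortcuts, $F$ is eventually constant. One neuron with two shortcuts suffices, on a long ring with many shortcuts, to make $f_\infty$ uncomputable and the tail heavier than any computable function. We do not treat the limit of fixed shortcut density.

Suitably designed mechanical systems \cite{Moore} and spiking networks \cite{Maass} are known to simulate Turing machines, and excitable media can implement logic gates \cite{Toth}. Closest to our conclusion are lattice Hamiltonians with uncomputable observables, phase diagrams, or critical points \cite{Gu,CPW,BCW,PLC}. Those models were built for the purpose. Here the neurons are identical and purely excitatory, the wiring is random, and the uncomputable number is an average over the quenched ensemble. The passage from a universal machine to an uncomputable probability follows ideas of Specker and Chaitin \cite{Specker,Chaitin}.

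The network has $N$ neurons on a ring, each coupled to its two neighbors with weight $1$, and $m$ shortcuts, each leading from an \emph{origin} to a \emph{target}. In units of the membrane time constant, the dynamics of \cite{RRS} are
\begin{equation}
\frac{dV_i}{dt}=-V_i+I+g\sum_{j,l}w_{ij}\,\delta(t-t_j^{(l)}-h),
\end{equation}
where $t_j^{(l)}$ are the spike times of neuron $j$ and $h$ is the delay. A neuron fires when $V>1$ and is reset to $0$. Simultaneous inputs are added before the reset. At time $0$ neuron $0$ fires and all others are at rest, $V=I$. Spikes then occur only at multiples of $h$, which we call steps. Throughout, $I$ and $g$ are rational with
\begin{equation}
0<g<1/4,\qquad 1-g<I<1. \label{par}
\end{equation}
This includes the values $I=0.85$, $g=0.2$ of \cite{RRS}. We fix $m\ge2$ and a rational $\Lambda>0$, set $h=\Lambda/N$, and let $N\to\infty$ through even values. Lengths are measured by travel time, so that the lattice spacing is $h$.

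The \emph{age} of a neuron is the time since its last spike. If a neuron of age $a_0$ has since received inputs of weights $w_j$, at times $a_j$ ago, its potential is
\begin{equation}
V=I-Ie^{-a_0}+g\sum_j w_je^{-a_j}. \label{V}
\end{equation}
Two recovery times follow:
\begin{equation}
R_0=\ln\frac{I}{I+g-1},\qquad R_1=\ln\frac{I-g}{I+g-1}.
\end{equation}
A first input of weight $1$ fires the neuron exactly when its age exceeds $R_0$. Any further input fires it if its age exceeds $R_1$. A neuron that excites a ring neighbor gets an input back two steps after its own spike. We call an input from a ring neighbor at this age an \emph{echo}. If the echo has been its only input, the recovery time of the neuron is $R_1+O(h)$, as noted in \cite{RRMS}. By (\ref{par}), $\ln2<R_1<R_0<2R_1$.

We consider three ensembles. In the original ensemble $\E$, origins and targets are independent and uniform, and shortcuts have weight $1$. The ensemble $\E^*$ is $\E$ conditioned on some neuron receiving at least two shortcuts, an event of probability asymptotic to $\binom m2/N$. The ensemble $\E_w$ is unconditioned, but its shortcuts have a rational weight $w\in(1,2]$.

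The failure time $T$ is the time of the last spike in the network. The return time $S$ is the time of the second spike of neuron $0$. Either may be infinite. We show below that in each ensemble both converge in distribution on $[0,\infty]$. Let $F(t)$ be the probability of $T\le t$ under the limit law, and let $f_\infty=\lim_{t\to\infty}F(t)$. Thus $N$ tends to infinity before $t$.

\begin{theorem}\label{single}
In $\E$ there is a finite $t_0=t_0(I,g,m,\Lambda)$ such that $F(t)=f_\infty$ for $t\ge t_0$. However, if $\Lambda>4R_0$, there is $c>0$ such that $\Pr(cN\le T<\infty)\ge c$ for all large even $N$.
\end{theorem}

\begin{theorem}\label{main}
There are $m_0$ and $\Lambda_0=\Lambda_0(I,g)$ such that for $m\ge m_0$ and $\Lambda\ge\Lambda_0$ the following hold in $\E^*$ and in every $\E_w$.

(i) The number $f_\infty$ is Turing equivalent to the halting problem. In particular, no algorithm computes it to arbitrary accuracy.

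(ii) For every computable positive function $\psi$ that decreases to zero,
\begin{equation}
\lim_{t\to\infty}\frac{f_\infty-F(t)}{\psi(t)}=\infty .
\end{equation}

In $\E$, for the same $m$ and $\Lambda$, (i) and (ii) hold with $S$ in place of $T$.
\end{theorem}

We begin with the existence of the limit. Call neuron $0$, the origins, and the targets \emph{marked}. With probability tending to one they are distinct, apart from one shared target in $\E^*$. We assume this from now on.

\begin{lemma}\label{isi}
There is $\eta=\eta(I,g)>0$ such that any two spikes of one neuron are more than $\eta$ apart.
\end{lemma}
\pf Choose $\eta$ with $I(1-e^{-\eta})+4g<1$ and consider the earliest violation. Between the two spikes each synapse delivers at most one input. The total weight is at most $4$, so (\ref{V}) gives $V<1$.\eop

The $M$ marked sites cut the ring into arcs of $n_i=2\nu_i+\pi_i$ lattice spacings, with $\pi_i\in\{0,1\}$. The \emph{type} of a network consists of the cyclic arrangement of its labeled marked sites and the parities $\pi_i$. As $N\to\infty$ the type becomes uniform on a finite set. The vector $(hn_i)$ becomes an independent uniform point $x$ of the simplex $\sum x_i=\Lambda$.

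Call $x$ \emph{generic} if no sum $\sum_a c_ae^{-a(x)}$ vanishes, where $a$ runs over a nonempty finite set of rational linear forms and the $c_a$ are nonzero rationals. By the transcendence of $e$, such a sum is nonzero at any rational point of the simplex where the forms take distinct values. Since the sums are analytic and countable in number, almost every $x$ is generic. No nonzero rational linear form vanishes at a generic point.

A \emph{pulse} is a maximal sequence of spikes at consecutive steps and consecutive sites of one arc, starting at an endpoint of the arc. For large $N$, Lemma \ref{isi} shows that a spike cannot refire the neighbor that caused it, and that pulses cannot cross. Hence every spike belongs to a pulse. At most $2M(t/\eta+1)$ pulses start by time $t$.

\begin{lemma}\label{limit}
Fix a type and a generic $x$, and consider networks of this type with $(hn_i)\to x$.

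(a) $T$ and $S$ converge to limits $T(x),S(x)\in[0,\infty]$ that depend only on the type and $x$.

(b) Up to any fixed time $t$, and for large $N$, the steps and sites at which pulses start and end are given by a fixed finite list of affine functions of $\nu$. Their constant terms are bounded by an increasing function $B(t)$ that does not depend on $x$.

(c) An algorithm enumerates rational boxes whose union contains exactly those generic $x$ with $T(x)<\infty$, together with an upper bound for $T(x)$ on each box. The same holds for $S$.
\end{lemma}
\pf The \emph{obstacles} of a running pulse are the marked sites, the ends of finished pulses, and the heads of approaching pulses. A pulse whose head $y$ is more than five sites from every obstacle advances to the next site $y'$. Indeed, all earlier pulses in this neighborhood passed right through it. So either $y$ and $y'$ had never fired, or each had received only an echo since its previous spike. In the second case $y'$ is reached at the same age as $y$, or two steps older.

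We now simulate all large networks at once, representing steps and sites by affine functions of $\nu$ with integer coefficients. If some pulse is within five sites of an obstacle, we perform one step using (\ref{V}). Otherwise we jump to the first step at which one is. Pulses start at steps that are sums of arc lengths and constants, so these steps have even coefficients. The step at which two pulses come within five sites therefore has integer coefficients, as required. We stop when a step has no spike.

The simulation makes two kinds of decisions. The first is to compare two affine functions. If their linear parts agree, the constants decide. Otherwise the sign of a nonzero linear form at $x$ decides. The second is to test whether an input fires a neuron. If the neuron has never fired, it does. If its age has zero linear part, it does not, by Lemma \ref{isi}. In all other cases $V-1$ converges to a sum $\sum_ac_ae^{-a(x)}$ in which the zero form has coefficient at least $I+g-1>0$. This sum is nonzero, and its sign decides.

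Each decision is thus correct for all large $N$. A pulse spends a bounded number of steps near each obstacle, so the number of operations up to time $t$ is bounded independently of $x$. Each new affine function arises from earlier ones by sums, differences, halving, and adding bounded constants. This proves (a) and (b).

Every sign that is used is constant near $x$ and can be certified by interval arithmetic on a small rational box. For (c), list the boxes on which the simulation can be certified up to its end, or up to the second spike of neuron $0$.\eop

Part (a) gives the convergence in distribution claimed above.

We next explain why late failure needs multiple inputs, by proving the first assertion of Theorem \ref{single}. The idea is to trace the last spike of each origin back to the stimulus. Work in $\E$, fix a generic $x$ with $T(x)<\infty$, and take $N$ large. The total number $K$ of pulses does not depend on $N$. Let $\ell(v)$ be the step of the last spike of neuron $v$. Let $r$ be the least age, in steps, at which a neuron that has had only an echo is fired by one more input, so that $hr\to R_1$. A neuron that fires at an age below $r$ has received at least two inputs, and at least three if one of them was an echo.

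There is an $L$, independent of $N$, such that every stretch of $L$ sites contains a site at distance at least three from all marked sites and pulse ends. Such a site gets only an echo between one spike and the input that causes the next. Its interspike intervals are therefore at least $r$. This has three consequences.

(A) Two pulses that cover a common stretch of $L$ sites pass one of these sites at least $r$ steps apart.

(B) A neuron within bounded distance of an origin has interspike intervals at least $r$. To see this, enclose it between two sites of the above kind with no target between them. At the earliest violation in this interval, a neuron would receive three inputs in fewer than $r$ steps, counting the one that caused the first spike. Two of them would come from the same neighbor, which is an earlier violation.

(C) Such a neuron receives at most one input after its last spike. By Lemma \ref{limit}(b) and genericity, the intervals in (B) last strictly longer than $R_1$. The same count of three inputs shows that a second input would arrive at an age above $R_1$ and cause a spike.

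\begin{lemma}\label{trace}
Let $v$ be within bounded distance of an origin, and suppose that its last spike receives an echo. Then either $\ell(v)\le N$, or some origin $o'$ satisfies $\ell(o')<\ell(v)\le\ell(o')+N$.
\end{lemma}
\pf Follow this spike backwards along the ring. We obtain consecutive sites $u_0,\dots,u_J=v$ that fire at steps $n,\dots,n+J$, where $u_0$ is fired by the stimulus or by a shortcut from an origin $o'$. All these spikes receive echoes. Let $\lambda_i$ be the number of steps until the next spike of $u_i$, so $\lambda_J=\infty$.

We claim that all $\lambda_i\ge r$. Otherwise take the least $i$ that minimizes $\lambda_i$. Then $u_i$ gets at least three inputs in these $\lambda_i$ steps, and $u_{i+1}$ supplies only the echo. If $i>0$, then $u_{i-1}$ supplies none, and a shortcut supplies at most one by (B). So $i=0$. By (B) the shortcut into $u_0$, if there is one, supplies none. The other ring neighbor of $u_0$ must therefore fire twice during steps $n,\dots,n+\lambda_0-1$.

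By (A), at most one of these two spikes lies on a pulse moving toward $u_0$. The other lies on the outgoing pulse started at step $n$, and it comes first by Lemma \ref{isi}. Let $y$ be the end of this outgoing pulse. The incoming pulse follows it by fewer than $r$ steps at all their common sites, so by (A) $y$ is within $L$ sites of $u_0$. Moreover $y$ refires at an age below $r$, and hence gets two inputs. Its neighbor on the side of $u_0$ is silent in the meantime. Both inputs thus come from incoming pulses fewer than $r$ steps apart, contradicting (A). This proves the claim.

It follows that if $u_i$ fires again, so does $u_{i+1}$, since it has had an echo and gets another input at an age of at least $r$. By (B), if $o'$ fires again, so does $u_0$. As $v$ does not fire again, all these spikes are last spikes. In particular the $u_i$ are distinct, and $J<N$.\eop

Now fix an origin $o$. By (C), every neuron near $o$ has a ring neighbor that stops firing strictly earlier; this observation is familiar from chip-firing games \cite{Tardos}. We get consecutive sites $v_0=o,v_1,\dots$ along which $\ell$ strictly decreases. Let $j$ be least such that the last spike of $v_j$ receives an echo. The sites before $v_j$ are pulse ends, so $j\le K$.

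If $j\ge1$, the echo comes from $v_{j-1}$. By (C) it comes from the last spike of $v_{j-1}$, so a pulse ends at $v_{j-1}$ at step $\ell(v_j)+1$. The distance $j-1$ from this end to $o$ is an affine function of $\nu$ that stays bounded as $N\to\infty$. By genericity its linear part vanishes. Lemma \ref{limit}(b) now gives $j\le B(h\ell(v_j)+1)+2$.

Any input at an age above $R_0$ causes a spike, so $h\ell(o)\le h\ell(v_j)+jR_0$. Apply Lemma \ref{trace} to $v_j$. We find an increasing function $\Psi$, independent of $x$, such that either $h\ell(o)\le\Psi(0)$, or $h\ell(o)\le\Psi(h\ell(o'))$ for an origin $o'$ that stops earlier. At most $m$ iterations bound the last spikes of all origins. Activity outlasts these by at most $\Lambda+h$. Hence $T(x)$ has a bound independent of $x$, which proves the first assertion of Theorem \ref{single}.

The remaining results rest on the difference between $R_0$ and $R_1$. From now on let every shortcut join sites of opposite parity. This has limiting probability $2^{-m}$, independently of the positions. Neighbors then never fire together, so two colliding pulses end on a single neuron, which gets no echo. Call a neuron a \emph{scar} if it got no echo, has had no other input since its spike, and has age less than $R_0$. In what follows a pulse keeps its name when it passes a marked site.

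Fix $P\in(R_1,R_0)$, so that $2P>R_0$. Suppose that the inputs to each neuron arrive close to times spaced by $P$, which we call \emph{beats}. An input then finds the neuron either at an age below $\eta$, and does not fire it, or at an age above $R_1$. In the second case the neuron fires, unless it is a scar and gets only a single input. Away from targets we obtain three rules.

(S1) A pulse that reaches a scar $z$ from the left stops. Now $z$ has had an input, while $z-1$ gets no echo. The scar is therefore renewed and moves one site toward the side from which the pulse came. The same holds for a pulse from the right.

(S2) If pulses arrive from both sides in one beat, both stop and the scar is renewed at $z$. This follows from (S1) applied twice, or directly if they arrive together.

(S3) A scar that no pulse reaches in some beat has disappeared by the next beat.

These rules already prove the second assertion of Theorem \ref{single}. Put one origin just to the right of neuron $0$, with its target near $\Lambda/2$. Put a second origin near $\Lambda/2+P$, with its target also near $\Lambda/2$. Make the other shortcuts inert by placing their targets just to the left of neuron $0$ and their origins slightly further left. Their inputs then arrive at ages below $\eta$. This arrangement has probability bounded away from zero.

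The first collisions leave scars near $\Lambda/4$ and $3\Lambda/4$. The second shortcut closes a loop that sends out two pulses per beat, and each scar moves inward by one site per beat. After about $(\Lambda/4-P)/h$ beats the right scar reaches the second origin and cuts the loop, while the left scar is still far from the targets. The remaining pulses are absorbed. The network thus fails at a time of order $N$, and Theorem \ref{single} is proved.

A scar also stores an integer, its position, and this is the source of Theorem \ref{main}. A \emph{counter machine} has a finite program and finitely many integer counters, which it can increment, decrement, and test for zero. Such machines can simulate any Turing machine \cite{Minsky}. Fix one that on input $n=2^e(2j+1)$ simulates the $e$th Turing machine on input $j$, using at least one instruction per simulated step. Let $t_n\le\infty$ be the number of instructions it executes.

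\begin{lemma}\label{machine}
There are $m_0$ and $\Lambda_0$ with the following property. For $m\ge m_0$ and $\Lambda\ge\Lambda_0$, in $\E^*$ or $\E_w$, there is $c>0$ and, for every large $n$, a set $A_n$ of types and generic points $x$, of probability at least $c/n^2$. On $A_n$ we have $T(x)\ge t_n$, and $T(x)$ is finite if $t_n$ is. The same holds for $S(x)$ in $\E$.
\end{lemma}

Theorem \ref{main} follows from this lemma. By Lemma \ref{limit}(c), $f_\infty$ is the limit of a computable increasing sequence, so it can be computed from the halting problem. Conversely, suppose $f_\infty$ is given and $n$ is large. Taking $c$ rational, enumerate boxes until their union has probability above $f_\infty-c/n^2$, and let $t$ be the largest of their time bounds. If $t_n$ is finite, $A_n$ must meet this union, so $t_n\le t$. Running the machine for $t$ instructions therefore decides whether it halts. This proves (i).

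For (ii), choose a computable increasing sequence of integers $b_j$ with $\psi(b_j)<j^{-3}$. Some Turing machine, with index $e$, halts on every input $j$ after more than $b_{j+1}$ steps. For large $j$ and $b_j\le t<b_{j+1}$,
\begin{equation}
f_\infty-F(t)\ge\frac{c}{4^e(2j+1)^2}\ge c'j\,\psi(t)
\end{equation}
with $c'>0$ independent of $j$. The proof for $S$ is the same.

It remains to build the networks of Lemma \ref{machine}. Their shortcuts must tolerate displacements by a number of sites of order $N$, the single stimulus must start the computation, and halting must silence the whole ring. Choose $\sigma<R_1<P$, both close to $R_1$, with
\begin{equation}
2P-\sigma<R_0. \label{sigma}
\end{equation}
Then choose $\Delta>0$ small compared with $\eta$ and with the margins in all strict inequalities used below. We follow the network for an arbitrary fixed time as $N\to\infty$, so scars move negligible distances.

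The ring is divided into \emph{cells}. Each has a core of length $\Delta$, whose two ends are its left and right \emph{ports}. Working cells alternate with \emph{guard} cells, beginning and ending with a guard, and consecutive cores are $40P$ apart. The rest of the ring lies between the last guard and the first. A cell \emph{emits} when a pulse leaves its core to the right. A \emph{wire} of delay $d$ and offset $u$ is a shortcut whose origin lies at distance $dP+u$ to the right of one core and whose target lies at a port. An input at a port launches two pulses, unless the port has already fired in that beat.

Beat $j$ is centered at time $jP$, and the \emph{phase} of an event is its deviation from this time. Cycle $k\ge0$ consists of beats $3k+1$, $3k+2$, and $3k+3$. We shift time so that the stimulus occurs at beat $-5$. Neuron $0$ is the right port of a \emph{start} cell. A \emph{clock} cell is launched at beat $0$ and, through a wire to itself, emits at beats $0,3,6,\dots$. Wires of offset $\Delta$ from these two cells are called \emph{ticks}. The other working cells are \emph{gates}, one \emph{timer}, and, for each counter, a \emph{register}, a \emph{relay}, and a \emph{valve}. One gate $H$ will signal halting.

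Table \ref{wires} lists the wiring, apart from one or two shortcuts introduced below. Surplus shortcuts are made inert as before. The number of shortcuts needed gives $m_0$, and the number of cells gives $\Lambda_0$.

\begin{table*}
\caption{Wiring of the machine. A start tick for beat $j$ has delay $j+5$. A clock tick of delay $d$ arrives at beats $d,d+3,\dots$. Starred wires have offset $-\Delta$. The \emph{stop wires} are six wires from $H$, with delays $2,3,5,6,8,9$ and offsets $20\Delta,22\Delta,\dots,30\Delta$. The second input of a gate has offset $4\Delta$. All other wires in the last column have offset $2\Delta$. The inputs of a gate are either at most two gates, or the timer alone, or one relay alone. Each register has its own gates $G_+$ and $G_-$.}\label{wires}
\begin{ruledtabular}
\begin{tabular}{llll}
Port & Start ticks (beats) & Clock ticks (delays) & Other inputs (source: delay)\\ \hline
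guard, right & $-5,\dots,9$ & $10,11,12$ & \\
clock, left & & & start: $5^*$; clock: $3^*$; $H$: $0$\\
gate, left & $0$; also $1$ for initial value $0$ & $2,3$ & gate or timer: $2$, or relay: $6$; stop wires\\
gate, right & $0$ & $3$ & \\
timer, left & & $1,2,3$ & start: $5^*$; timer: $1^*$\\
timer, right & & $3$ & \\
register, left & $-5$ & $1,3$ & valve: $2$; $G_-$: $3$\\
register, right & & $2,3$ & valve: $3$; $G_+$: $2$\\
relay, right & & & shortcut from the midpoint of the register core\\
valve, left & $0$ & $1,2,3$ & relay: $0$; stop wires\\
valve, right & $0$ & & \\
\end{tabular}
\end{ruledtabular}
\end{table*}

The following description is verified by induction over the beats. The guards fire in every beat from $-5$ on. Each working cell sends its first pulses in both directions at a beat between $-5$ and $0$. They meet the first pulses of the adjacent guards more than $17P$ from its core, beyond all its origins. The resulting scars are renewed by the guards in every beat and absorb all later pulses. Since the first pulses met there, later ones arrive from both sides at nearly equal times modulo $P$, as the rules require. The same happens on the spare arc between two guards. The cells therefore communicate only through shortcuts.

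Consider a gate. Both its ports are launched at every beat $3k$, so it emits and has a scar in its core. If its left port receives an input at beat $3k+1$, the scar is renewed and blocks the tick at beat $3k+2$. Otherwise the scar disappears and this tick is emitted. Say that a cell has \emph{value} $1$ in cycle $k$ if it emits at beat $3k+2$, and value $0$ otherwise. A wire of delay $2$ delivers this emission at the first beat of the next cycle. It delivers all other emissions just after a tick, when they have no effect. The value of a gate is thus the \textsc{nor} of the previous values of its inputs. Its value in cycle $0$ is set by the optional start tick.

A register must compare the position of a scar with that of an origin $o$, located near the midpoint of its core. We need a scar exactly at $o$, although no length can be prescribed to the accuracy of a site. We obtain it by traversing two loops in both orders. A spike of $o$ passes through the relay and the valve and returns to $o$ twice. It returns from the left after $\alpha$ steps and from the right after $\beta$ steps, where $h\alpha\approx2P$ and $h\beta\approx3P$. Thus $o$ fires at beats $-5,-3,-2,-1$. At beat $0$ one pulse arrives from the left, $\beta+\alpha$ steps after the first spike, and another from the right, after $\alpha+\beta$ steps. They collide exactly at $o$.

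At beat $0$ the start ticks also put a scar into the valve. The clock renews it in every beat, so the valve never emits again. Its last emissions, together with the ticks, reach both ports of the register in each of the beats $1,2,3$. By (S2) the scar is still at $o$ after cycle $0$.

Let the counter be $z-o$, where $z$ is the site of the scar. In a cycle $k\ge1$, let $\gamma_\pm$ be the previous values of the gates $G_\pm$. At beat $3k+1$ a pulse comes from the left, and one from the right if $\gamma_+=1$. At beat $3k+2$ a pulse comes from the right, and one from the left if $\gamma_-=1$. At beat $3k+3$ pulses come from both sides. The counter changes by $\gamma_+-\gamma_-$. If $\gamma_+=0$, then $o$ fires at beat $3k+1$ exactly when the counter is positive. A gate wired to the relay reports the result of this test in cycle $k+2$.

The timer supplies the input of the machine. From beat $0$ on, a pulse circulates through its core and its own wire. Let this loop have length $P+\xi$, with $0<\xi\ll\Delta$. At beat $3k$ the pulse is due at the right port ahead of the tick by $a-3k\xi$, where $a\approx\Delta$. Suppose that
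\begin{equation}
3(n-1)\xi<a<3n\xi. \label{input}
\end{equation}
Then the tick at the right port has no effect before beat $3n$. At that beat it comes first, and a collision leaves a scar in the core. The ticks at the left port renew this scar in every later beat, and the timer emits only at multiples of three. Its value is $1$ in exactly the first $n$ cycles.

Networks of \textsc{nor} gates with unit delay and prescribed initial values can implement any finite control \cite{Minsky}. We use them to pass the value of the timer to the gate $G_+$ of the first counter, which loads $n$. When the value of the timer drops to $0$, they execute the program, taking a fixed number of cycles per instruction. The gate $H$ has initial value $0$ and a single input gate $G$. The value of $G$ is always $1$, except in one cycle $k^*-1$ after the machine has halted. So $H$ has value $1$ only in cycle $k^*$. We arrange that all gates $G_\pm$ have value $0$ in that cycle. Until then $H$ emits only at multiples of three, and its wires reach ports that have just fired.

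Only the mechanism that stops the clock requires $\E^*$ or $\E_w$. Let $q$ be the neuron at the right port of the clock. In $\E_w$, add a shortcut to $q$ from distance $\sigma$ to its right. In $\E^*$, add two, from distances $\sigma-\Delta$ and $\sigma$; these are the pair with a common target. After each emission $q$ gets an echo, and an input of weight $1$ at age $R_1$ would fire it. For $\sigma$ close enough to $R_1$, the stronger input, or the second of the two inputs, therefore fires it at age $\sigma$. Its neighbors have had only an echo and have ages close to $\sigma<R_1$, so they do not fire. Thus $q$ becomes a scar. This is normally harmless, since the next clock pulse comes a time $3P-\sigma>R_0$ later.

At beat $3k^*+2$, however, $H$ launches the left port of the clock. By (\ref{sigma}) this pulse finds the scar at $q$ and renews it. The clock pulse of beat $3k^*+3$ is then blocked as well, and the clock never emits again.

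To see that all activity now ends, count beats from $3k^*$. Every gate has a scar at beat $3$. The stop wires reach every gate and valve in each of the beats $4,\dots,12$, so none of these cells emits again. The timer last emits at beat $3$, and its scar absorbs the returning pulse at beat $4$. Registers get their last inputs at beats $5$ and $6$, so pulses from the relays reach valves by beat $6$ and gates by beat $12$. No working cell has an input after beat $12$, and the guards fire through beat $12$. All remaining pulses are absorbed, and $T$ is finite. Since a cycle lasts $3P>1$, we have $T\ge t_n$. If the machine does not halt, the clock runs beyond any fixed time.

We must check that this behavior survives perturbation. The start cell and the clock emit at phase $0$, gates at phase $\Delta$ or $2\Delta$, and the timer between $0$ and $\Delta$. Relays emit between $3\Delta/2$ and $25\Delta/2$, and valves between $\Delta$ and $31\Delta/2$. With the offsets of Table \ref{wires}, the inputs listed there have phases between $-\Delta$ and $32\Delta$. In each beat, the first input at a port precedes all others by more than $\Delta/2$.

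Now move every origin and target by at most $\varepsilon\ll\Delta$, keeping the shared target of $\E^*$ shared. Redefine $P$ as one third of the actual length of the clock loop. Each port becomes a small cluster of targets. The pulses launched by its first input sweep the cluster before any other input arrives, so it still acts as one site. Apart from the circulating pulse of the timer, every pulse descends from the stimulus or from a clock emission through a bounded number of shortcuts. Phases therefore change by $O(\varepsilon)$, and errors do not accumulate. The collision at $o$ remains exact.

Restrict all displacements to $\varepsilon/10$, except that of the origin of the timer's own wire. Moving this origin changes $\xi$ at unit rate, over a range containing $(0,\varepsilon/2)$, and leaves $a$ unchanged. For large $n$, condition (\ref{input}) holds on an interval of length at least $a/(3n^2)$. The other positions and the parities contribute a positive factor independent of $n$. This defines $A_n$ and proves Lemma \ref{machine} for $T$.

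For the return time in $\E$, omit the shortcuts into $q$ and the wire from $H$ to the clock. At the guard to the left of the start cell, replace the clock tick of delay $10$ by a wire from $G$ with delay $2$ and offset $2\Delta$. This guard fires in every beat as long as the machine runs, so neuron $0$ stays silent. If the machine halts, the guard misses beat $3k^*+1$. The scar that separates it from the start cell disappears, and its next pulse reaches neuron $0$. This completes the proofs of Lemma \ref{machine} and Theorem \ref{main}.

In conclusion, the continuum limit bears out the role that Roxin, Riecke, and Solla assigned to neurons with multiple inputs. With equal synapses, the finite failure times are bounded in their absence. For large $m$ and $\Lambda$, one such neuron, or a slight strengthening of the shortcuts, gives a tail heavier than every stretched exponential, power law, or iterated logarithm. No computable choice of observation time then determines $f_\infty$ to every prescribed accuracy.

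We have made no attempt to reduce $m_0$, and the networks we construct have very small probability. Our results are therefore compatible with a stretched-exponential fit over the times accessible in simulations. It remains open how few shortcuts suffice, and what the law of the failure time is at a fixed positive density of shortcuts.

\end{document}
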